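# Remembering the Opponent's Budget: Memory Bounds for Stochastic Games with Intervention Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing agents often face caps on the number of costly actions they may take. Mguni (2024) solves zero-sum stochastic games with caps $m$ and $n$ by appending both remaining budgets to the state, so that a player carries $(m+1)(n+1)$ memory modes. We determine how far this can be compressed when the game is finite, the discounted payoff is normalised to $[0,1]$, and a fixed loss $\varepsilon$ is tolerated. We prove that in every such game the player with budget $m$ has a randomised $\varepsilon$-optimal strategy with $O_\varepsilon(m\sqrt n)$ modes that keeps to its budget whatever the opponent does. For every $\varepsilon<1/2$ and all large $m,n$, we construct games with discount factor near one in which every such strategy needs order $m\sqrt n$ modes. Finally, we show that the saving requires randomisation. In a five-state game with equal budgets $n$ and a suitable discount factor, pure strategies need $n^2/16$ modes at $\varepsilon=1/3000$.

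## 1 Introduction

Transaction costs and limited funds force economic agents to ration their actions. Mguni (2024) models competition under these frictions as a zero-sum stochastic game of two-sided impulse control. When Player 1 may intervene $m$ times and Player 2 may intervene $n$ times, Theorem 7 of that paper gives optimal strategies that are Markov in the state and the two remaining budgets. This multiplies the state space by $(m+1)(n+1)$.

The two counters serve different purposes. A player counts its own actions in order to obey a hard constraint. It counts the opponent's actions only in order to play well. We ask how much of the second counter is needed.

**Example: A Duopoly with Limited Campaigns.** Two firms can each afford a fixed number of advertising campaigns. The outcome of a prolonged contest may turn on a single campaign, which suggests that a firm must distinguish all $n+1$ values of its rival's budget. On the other hand, a randomised counter with a bounded number of modes estimates the rival's spending to within any fixed fraction of $n$. This suggests that very little memory is needed. We show that the worst-case requirement lies between these two guesses and has order $\sqrt n$.

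For finite games with normalised discounted payoff, we prove the following.

**i)** For every discount factor, Player 1 has an $\varepsilon$-optimal strategy with $O\big((m+1)\varepsilon^{-1}\sqrt{n\ln(2/\varepsilon)}\big)$ modes. The constant does not depend on the game (Theorem 1).

**ii)** For fixed $\varepsilon<1/2$, large budgets and discount factors near one, order $m\sqrt n$ is necessary in the worst case for strategies that never overspend. A single nine-state game forces order $n^{3/2}$ along a sequence of nearly equal budgets (Theorem 2).

**iii)** For pure strategies, equal budgets and a small fixed $\varepsilon$, the full augmentation is worst-case optimal up to a constant factor (Theorem 3).

**iv)** Under the conditions of ii), order $\sqrt n$ modes are necessary and sufficient when the player's own budget and a clock are supplied free (Corollary 1). For nearly equal budgets, the order $n^{3/2}$ also survives if the budget need only be kept against opponents who keep theirs (Proposition 1).

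These bounds concern the memory carried during play. They do not bound the cost of computing a strategy.

## 2 Formulation

**Stochastic Games with Budgets.** The state space $\mathcal S$ is finite, with initial state $s_0$. At $s$, the players have finite, possibly empty, sets of interventions $\mathcal A(s)$ and $\mathcal B(s)$. Each also has the null action $0$.

If both players intervene, Mguni (2024) executes only Player 2's action. Our results hold under this priority rule, and also when both actions are executed.

The executed pair $(a,b)$ determines the law of the next state and the stage payoff
$$r(s,a,b)=R(s,a,b)-c(s,a)\mathbf 1_{a\ne0}+c(s,b)\mathbf 1_{b\ne0},$$
where the cost function is bounded below by a positive constant. After an affine change of units, $r\in[0,1]$. For $\gamma\in[0,1)$, Player 1 maximises and Player 2 minimises
$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_t .$$

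The remaining budgets $y_t,z_t$ start at $m,n$ and fall by one with each executed intervention. A player whose budget is zero may only choose $0$. This is a finite discounted game on triples $(s,y,z)$, and we denote its value by $V(s,y,z)$.

We use the theorem of Shapley (1953) in the following form. Value iteration in a finite discounted game converges to the value. At each state, Player 1 has a mixed action that guarantees this value in the one-step game whose continuation payoff is the value.

**Definition 1.** A *strategy with memory* for Player 1 consists of a countable set of *modes*, an initial mode, and two rules. The first draws an action given the state and the mode. The second draws the next mode given the state, the mode, both actions and the next state. The strategy is:

- *pure* if both rules are deterministic;
- *admissible* if, almost surely, at most $m$ of its interventions are executed, whatever Player 2 does, even if Player 2 overspends;
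- *$\varepsilon$-optimal* if it is admissible and earns at least $V(s_0,m,n)-\varepsilon$ against every strategy of Player 2 that respects the budget $n$.

A mode *occurs* at a state if the pair is reached with positive probability against some behaviour of Player 2. Section 6 treats a weaker notion of admissibility.

## 3 Existence of a Compressed Near-Optimal Strategy

This section proves the upper bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every finite game, $\gamma\in[0,1)$, $m\ge0$, $n\ge1$ and $\varepsilon\in(0,1)$, Player 1 has an $\varepsilon$-optimal strategy with at most*
$$C\,(m+1)\,\varepsilon^{-1}\sqrt{n\ln(2/\varepsilon)}$$
*modes. The guarantee holds even if Player 2 observes the mode.*

The proof has three steps. Lemma 1 compares auxiliary games in which the opponent's budget runs down at random. Lemma 2 shows that, apart from a few counter values, Player 1 can cheaply pass to a game with a coarser counter. Lemma 3 shows that the coarse counter rarely expires too early.

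For $j\ge0$, let $\mathcal G_j$ be the game on triples $(s,y,i)$ in which Player 2 may intervene whenever $i\ge1$, and each such intervention lowers $i$ by one with probability $2^{-j}$, independently of everything else. Let $V_j$ be its value and $\pi_j(s,y,i)$ an optimal mixed action of Player 1. Thus $V_0=V$. Write
$$e(i,l)=\mathbb P\big(\mathrm{Bin}(i,\tfrac12)<l\big).$$

**Lemma 1.** *$V_j(s,y,i)$ is nonincreasing in $i$. Moreover, for all $i,l\ge0$,*
$$V_{j+1}(s,y,l)\ge V_j(s,y,i)-e(i,l).$$

The proof is in the Appendix. Now set
$$N_j=(3/4)^jn,\qquad \delta_j=\frac{\varepsilon}{6(j+1)^2},\qquad d_j=\Big\lceil\sqrt{N_j\ln(1/\delta_j)}\Big\rceil,\qquad \varphi_j(i)=\lceil i/2\rceil+d_j .$$
Then $\sum_j\delta_j<\varepsilon/3$. Let $J$ be the least $j$ with $N_j<6d_j$.

For $j<J$ and $0\le i\le N_j$, we have $\varphi_j(i)\le i/2+3d_j/2\le N_{j+1}$ and $i+5d_j\le2N_j$. Hoeffding's inequality therefore gives
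$$\mathbb P\big(\mathrm{Bin}(i,\tfrac12)\ge\varphi_j(i)\big)\le\delta_j,\qquad e\big(i+5d_j,\varphi_j(i)\big)\le\delta_j. \tag{1}$$

Call an integer pair $(j,i)$ with $0\le j\le J$ and $0\le i\le N_j$ *steep* at $(s,y)$ if either $j=J$ or
$$V_j(s,y,i)-V_j(s,y,i+5d_j)>\delta_j .$$

**Lemma 2.** *At most $C\varepsilon^{-1}\sqrt{n\ln(2/\varepsilon)}$ pairs are steep at any $(s,y)$. If $(j,i)$ is not steep, then*
$$V_{j+1}(s,y,\varphi_j(i))\ge V_j(s,y,i)-2\delta_j. \tag{2}$$

*Proof.* Inequality (2) follows from Lemma 1, applied to $i+5d_j$ and $\varphi_j(i)$, together with (1).

The differences $V_j(s,y,i)-V_j(s,y,i+5d_j)$ are nonnegative. Their sum over $i$ telescopes to at most $5d_j$. Hence a level $j<J$ has at most $5d_j/\delta_j$ steep pairs. Level $J$ has at most $6d_J$.

For $j\le J$ we have $N_j\ge1$, so $d_j\le2\sqrt{N_j\ln(1/\delta_j)}$. The total number of steep pairs is therefore at most
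$$\frac{72\sqrt n}{\varepsilon}\sum_{j\ge0}(j+1)^2(3/4)^{j/2}\sqrt{\ln\frac{6(j+1)^2}{\varepsilon}},$$
which has the stated order. ∎

**Algorithm 1.** Start with $y=m$ and $(j,i)=(0,n)$. At each time step:

1. While $(j,i)$ is not steep at the current $(s,y)$, *promote* it to $(j+1,\varphi_j(i))$.
2. Play $\pi_j(s,y,i)$, observe the outcome and update $y$.
3. If Player 2 intervened, replace $i$ by $\max(i-1,0)$ with probability $2^{-j}$.

Let $(j_t,i_t)$ be the pair after step 1 at time $t$. The mode consists of $y_t$ and the position of $(j_t,i_t)$ in the list of pairs that are steep at $(s_t,y_t)$. Lemma 2 bounds the number of modes. The strategy is admissible because it stores $y_t$ exactly.

**Lemma 3.** *Let $F$ be the first time at which $i_t=0<z_t$. If Player 2 respects its budget, then $\mathbb P(F<\infty)\le\sum_j\delta_j$.*

*Proof.* We realise step 3 with independent sequences of fair coins, one for each $h<J$. Call every intervention of Player 2 a $0$-*tick*. While the current level exceeds $h$, each $h$-tick consumes the next coin of sequence $h$, and it is also an $(h+1)$-tick if that coin shows heads. At level $j$, the counter is lowered on $j$-ticks. This gives the required probability $2^{-j}$.

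If level $h$ is ever left, let $I_h$ be the counter at that moment. Call $h$ *bad* if it is left and the first $I_h$ coins of sequence $h$ contain at least $\varphi_h(I_h)$ heads. That sequence is unused until the promotion. By (1), $h$ is bad with probability at most $\delta_h$.

Suppose no level is bad. We claim that, for each level $h$ reached, the total number of $h$-ticks is at most the counter on entry to level $h$, with strict inequality if $h\ge1$.

For $h=0$ this is the budget constraint. If it holds for $h$, then at most $I_h$ further $h$-ticks occur after level $h$ is left. They produce fewer than $\varphi_h(I_h)$ ticks of level $h+1$, which proves the claim.

So the counter is always positive at levels $h\ge1$. At level $0$ it equals $z_t$. Hence $F=\infty$. ∎

*Proof of Theorem 1.* Fix a budget-respecting strategy of Player 2, which may observe the modes. Define
$$Y_t=(1-\gamma)\sum_{u<t}\gamma^ur_u+\gamma^tV_{j_t}(s_t,y_t,i_t)+2\sum_{h<j_t}\delta_h .$$
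By (2), $Y_0\ge V(s_0,m,n)$.

Before time $F$, every action available to Player 2 is also available in $\mathcal G_{j_t}$, and steps 2 and 3 reproduce a transition of that game. By the optimality of $\pi_{j_t}$, these steps do not decrease $Y$ in conditional expectation. By (2), promotions do not decrease it either. Thus $Y_{t\wedge F}$ is a bounded submartingale.

The realised payoff is at least $Y_{t\wedge F}-\gamma^t-\mathbf 1_{F<\infty}-2\sum_h\delta_h$. Take expectations, let $t\to\infty$ and apply Lemma 3. The expected payoff is at least
$$V(s_0,m,n)-3\sum_h\delta_h\ \ge\ V(s_0,m,n)-\varepsilon .\qquad ∎$$

## 4 A Matching Lower Bound

We now show that the order $m\sqrt n$ cannot be improved, even when the mode is hidden from the opponent.

**Theorem 2.** *Let $\varepsilon\in(0,\frac12)$ and $\beta=(\frac12-\varepsilon)/8$. There are $c_\varepsilon>0$ and $n_\varepsilon$ such that the following holds. For all $m,n\ge n_\varepsilon$ there is a finite game in which, whenever $1-\gamma\le c_\varepsilon/(m+n)$, every $\varepsilon$-optimal strategy has at least $c_\varepsilon m\sqrt n$ modes.*

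*For $n=\lfloor m+\beta\sqrt{m/2}\rfloor$, one nine-state game, independent of $m$ and $\varepsilon$, has this property.*

The proof uses the following limit on what a small acyclic machine can learn about a martingale. It is proved in the Appendix.

**Lemma 4.** *Let $(u_t)$ be a finite time-homogeneous Markov chain with respect to a filtration $(\mathcal F_t)$, with $u_0$ constant. Suppose that its non-absorbing nodes number at most $M$ and support no directed cycle. Let $\zeta$ be the absorption time. Let $(Z_t)$ be a martingale with*
$$Z_0=0,\qquad |Z_{t+1}-Z_t|\le1,\qquad \mathbb E\big[|Z_{t+1}-Z_t|\,\big|\,\mathcal F_t\big]\le\eta .$$
*Then, for every set $H$ of absorbing nodes,*
$$\mathbb E\big[Z_\zeta\mathbf 1_{u_\zeta\in H}\big]\le(32\eta M)^{1/3}.$$

### 4.1 The Game

Fix an integer $\ell\ge1$ and a rational $q\in(0,\frac12]$, and put $\rho=\ell q$. The game $\Gamma(\ell,q)$ has absorbing states *win* and *lose*, with payoffs $1$ and $0$. Elsewhere the reward is $\frac12$ and each intervention costs $\frac12$. At most one player can intervene in any state.

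A *demand* is a state at which Player 2 must intervene, failing which play moves to *win*. Play starts at a state $o$, where Player 1 has three options.

- **Null.** Play moves to *lose*.
- **Gamble**, an intervention. Play passes through $\ell$ trial states $(1,\xi_1),\dots,(\ell,\xi_\ell)$ and returns to $o$. The $\xi_i$ are fresh Bernoulli$(q)$ variables. A trial state is a demand if $\xi_i=1$. Otherwise nobody can intervene there.
- **Lock**, an intervention. This is the first payment of a phase that never returns to $o$. After Player 1's $u$-th payment in this phase, Player 2 faces $\lfloor\rho u\rfloor-\lfloor\rho(u-1)\rfloor$ demands. Player 1 must then pay again by intervening, or else move to *lose*.

The locked schedule is periodic, so the game is finite. The game $\Gamma(2,\frac12)$ has nine states: $o$, four trial states, two locked states and two absorbing states.

Put $\nu^2=m\rho(1-q)$. We use parameters satisfying
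$$n=\lfloor\rho m+\beta\nu\rfloor. \tag{3}$$
For $\Gamma(2,\frac12)$ this is the relation in Theorem 2.

For arbitrary $m,n$, take $\ell=\lceil2n/m\rceil$. As $q$ runs from $0$ to $\frac12$, the quantity $\rho m+\beta\nu$ increases continuously from $0$ to more than $n$. So some rational $q$ satisfies (3).

In both cases $n\le2\nu^2+\nu$. For large $n$ this gives $\nu^2\ge n/3$.

### 4.2 Proof of Theorem 2

Under an admissible strategy, play is absorbed by time $(\ell+1)m+1\le4(m+n)$. Assume $1-\gamma\le\beta/(4(m+n))$. The expected payoff then differs from the probability of winning by at most $\beta$.

**Step 1: the walk.** Draw the trials for $m$ gambles in advance. Let $X_t$ be the number of demands in the first $t$ gambles, and put $D_t=X_t-\rho t$.

We use the invariance principle of Prokhorov (1956). For a triangular array of independent centred variables with row variance $1$ that satisfies Lindeberg's condition, the partial-sum process, indexed by accumulated variance, converges in law to Brownian motion $B$.

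Here the centred trials are bounded by $1$ and have total variance $\nu^2$. So $(D_{\lfloor mu\rfloor}/\nu)_{u\in[0,1]}$ converges to $B$ along every sequence of parameters with $\min(m,n)\to\infty$.

Brownian paths are continuous, and $\mathbb P(\max_{[0,1]}B\le\beta)=\mathbb P(|B_1|\le\beta)<\beta$. Hence there are $K$ and $n_\varepsilon$, depending only on $\beta$, such that the following hold for $m,n\ge n_\varepsilon$, with $t_k=\lfloor km/K\rfloor$:
$$\mathbb P\Big(\max_{t<m}D_t\ge\beta\nu+1\Big)\ge1-\beta, \tag{4}$$
$$\mathbb P\Big(\max_{k<K}\ \max_{t_k\le t\le t_{k+1}}(D_t-D_{t_k})\ge\beta\nu/2\Big)\le\beta, \tag{5}$$
$$\mathbb P(D_{t_k}>0)\le\tfrac12+\beta\qquad(0\le k<K). \tag{6}$$

**Step 2: the value.** Let Player 1 gamble until the first $t<m$ with $D_t\ge\beta\nu+1$, then lock and spend its remaining budget. If such a $t$ exists, the number of demands scheduled is
$$X_t+\lfloor\rho(m-t)\rfloor>\rho m+\beta\nu\ge n .$$
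Player 2 must miss one of them. By (4), the value is at least $1-2\beta$.

Now fix an $\varepsilon$-optimal strategy, and let Player 2 meet every demand for as long as it can. Then
$$\mathbb P(\text{win})\ge1-3\beta-\varepsilon=\tfrac12+5\beta. \tag{7}$$
Let $N$ be the largest number of modes that occur at $o$ or at any one trial state. We may assume that $N$ is finite.

**Step 3: modes determine a time.** Consider the *ideal play*, in which Player 2 meets every demand without limit. Couple it with the real play. Player 1 wins the real play exactly when the ideal play contains more than $n$ demands.

In the ideal play, the pair (state, mode) is a Markov chain. Let $\tau$ be the number of gambles and $U$ the number of locked payments. For each mode $w$ reached at $o$, let $T(w)\le m$ be the largest number of gambles after which $(o,w)$ has positive probability. Let $T=T(w^*)$, where $w^*$ is the mode at the last visit to $o$.

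Clearly $\tau\le T$. We also have $T+U\le m$ almost surely. Indeed, any continuation from $(o,w)$ that has positive probability can follow a history with $T(w)$ gambles, and the strategy is admissible.

On a win, therefore,
$$n+1\le X_\tau+\rho U\le X_T+\rho(m-T)=D_T+\rho m .$$
By (3), this gives $D_T>\beta\nu$.

Let $E_k=\{t_k\le T<t_{k+1}\}$, with $T=m$ included in the last event. Define
$$\psi(x)=\min\{1,\max\{0,2x/(\beta\nu)\}\}.$$
Outside the event in (5), a win on $E_k$ forces $\psi(D_{t_k})=1$. Hence
$$\mathbb P(\text{win})\le\beta+\sum_{k<K}\mathbb E\big[\psi(D_{t_k})\mathbf 1_{E_k}\big]. \tag{8}$$

**Step 4: applying Lemma 4.** Follow the ideal chain on $o$ and the trial states. When Player 1 declines to gamble at $(o,w)$, send the chain to an absorbing node labelled $T(w)$.

There are at most $(2\ell+1)N\le3\ell N$ reachable non-absorbing nodes. They support no cycle, since a cycle contains a gamble and could be repeated $m+1$ times.

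Schedule trial $i$ of gamble $j$ at time $(j-1)(\ell+1)+i$, whether or not it is used. Let $\mathcal F_t$ be generated by the chain and the scheduled trials up to time $t$. The chain is Markov with respect to $(\mathcal F_t)$, and later trials are independent of $\mathcal F_t$. For fixed $k$, put
$$Z_t=\frac{\beta\nu}{2}\Big(\mathbb E[\psi(D_{t_k})\mid\mathcal F_t]-\mathbb E\,\psi(D_{t_k})\Big).$$

The function $\beta\nu\psi/2$ is $1$-Lipschitz. So each increment of $Z$ is either zero or $\xi-q$ times a predictable factor of size at most $1$. Lemma 4 applies with $\eta=2q$. The event $E_k$ is determined by the absorbing node, so optional stopping gives
$$\mathbb E\big[\psi(D_{t_k})\mathbf 1_{E_k}\big]\le\mathbb P(E_k)\,\mathbb E\,\psi(D_{t_k})+\frac{2(192\rho N)^{1/3}}{\beta\nu}.$$

Sum over $k$ and use (6), (7), (8) and $192^{1/3}<6$. This yields
$$3\beta\le\frac{12K(\rho N)^{1/3}}{\beta\nu}.$$
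Finally, $\nu^3/\rho=m(1-q)\nu\ge m\sqrt{n/12}$, so
$$N\ge\Big(\frac{\beta^2}{4K}\Big)^3m\sqrt{n/12}.\qquad ∎$$

## 5 Pure Strategies

Under the priority rule, the Bellman equation of Mguni (2024) yields pure optimal strategies with $(m+1)(n+1)$ modes. We show that, for equal budgets, this cannot in general be improved by more than a constant factor.

**Theorem 3.** *There is a five-state game without chance moves with the following property. For $m=n\ge12$ and $\gamma=1-1/(100n)$, every pure $\frac1{3000}$-optimal strategy has at least $n^2/16$ modes.*

*Proof.* We specify payoffs $g\in[-2,1]$ net of costs and set $r=(g+2)/3$. Any fixed action cost can be accommodated by the choice of $R$.

- At the initial state $o$, $g=0$. Player 1 may intervene to *continue* to a state $p$, intervene to *attack* and move to a state $f$, or play null and move to *safe*.
- At $p$, Player 2 either plays null, with $g=1$, or intervenes, with $g=0$. Play returns to $o$.
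- At $f$, Player 2 either intervenes and stays at $f$, with $g=-2$, or plays null and moves to *won*, with $g=0$.
- The states *safe* and *won* are absorbing, with $g=0$ and $g=1/100$ respectively.

Let $\Pi=\sum_t\gamma^tg_t$. The normalised payoff is $\frac23+\Pi/(300n)$, so the permitted loss in $\Pi$ is $0.1n$. When both budgets are respected, play is absorbed by time $3n$. Also $\gamma^{3n}\ge0.97$.

Suppose Player 1 stops continuing after Player 2 has made $k_0$ null moves and $k_1$ interventions at $p$. Moving to *safe* gives $0.97k_0\le\Pi\le k_0$. Attacking requires $k_0+k_1\le n-1$ and gives
$$\Pi\ge0.97(k_0+n)-2(n-k_1)\ge k_0+2k_1-1.06n .$$
If Player 2 spends its whole remaining budget at $f$, attacking gives
$$\Pi\le k_0+n-1.94(n-k_1)\le k_1-1+0.06n .$$

By continuing $n-1$ times and then taking the better exit, Player 1 secures
$$\Pi\ge\max(k_0,k_1-1)-0.06n\ge0.44n-1 .$$
A pure $\frac1{3000}$-optimal strategy therefore secures $\Pi\ge0.34n-1$ on every play in which Player 2 respects its budget. It follows that
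$$\text{it moves to safe only if }k_0\ge n/4,\quad\text{and attacks only if }k_1\ge n/4. \tag{9}$$
Here every sequence of moves at $p$ is within Player 2's budget, since $p$ is visited at most $n$ times.

For a mode $w$ that occurs at $o$, consider all histories leading to $(o,w)$. Let $k_0(w)$ and $k_1(w)$ be the separate minima of $k_0$ and $k_1$ over these histories. Let $T(w)\le n$ be the maximum of $k_0+k_1$.

Fix integers $0\le i_0,i_1<n/4$. Among the modes with $k_0(w)\le i_0$ and $k_1(w)\le i_1$, choose one that maximises $T(w)$. The initial mode qualifies, so the choice is possible. By (9), the strategy continues at $w$.

Suppose $k_e(w)<i_e$ for some $e\in\{0,1\}$. The move of type $e$ at $p$ then leads to a mode that also qualifies and has larger $T$. This is a contradiction, so $(k_0(w),k_1(w))=(i_0,i_1)$.

Distinct pairs $(i_0,i_1)$ thus give distinct modes, and there are at least $n^2/16$ pairs. ∎

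## 6 Discussion on Subcases

#### Players Who See Their Own Budget and a Clock

Suppose that both rules in Definition 1 may also read $t$ and $y_t$, and that the null action is compulsory when $y_t=0$. Admissibility is then automatic, and the modes measure only the additional memory required.

**Corollary 1.** *In this model, $C\varepsilon^{-1}\sqrt{n\ln(2/\varepsilon)}$ modes always suffice. In the setting of Theorem 2, at least $c_\varepsilon\sqrt n/2$ are needed. In the setting of Theorem 3, pure strategies need at least $n/32$.*

*Proof.* The upper bound is Algorithm 1 with $y_t$ supplied externally.

For the lower bounds, take a strategy with $M$ modes and regard $(t,y,w)$ as its mode. The two proofs count only modes at $o$ and, in Theorem 2, at the trial states. At these states, $t$ is determined by the state and $y$. So at most $(m+1)M$ modes occur at each of them. ∎

#### Budgets Kept Only Against Compliant Opponents

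Call a strategy *weakly admissible* if it almost surely respects its budget against every opponent who does the same. Such a strategy may rely on the opponent's bankruptcy to end the game, so Steps 3 and 4 of Section 4.2 do not apply to it directly. A larger game restores the bound for nearly equal budgets.

**Proposition 1.** *Let $\varepsilon$ and $\beta$ be as in Theorem 2, let $m$ be large, and put $n=\lfloor m+\beta\sqrt{m/2}\rfloor$. There is a finite game with budgets $(5m,\,n+4m)$ such that, for $1-\gamma\le\beta/(22m)$, every weakly admissible strategy that guarantees the value up to $\varepsilon$ has $\Omega_\varepsilon(m^{3/2})$ modes.*

*Proof.* Keep $o$ and the trial states of $\Gamma(2,\frac12)$. A lock or a missed demand now starts a *bid*. Player 1 pays $U$ times in a row, counting the lock if there is one, and ends the bid with a null move. The state records $U$, and the bid ends automatically at $U=6m$. The outcome is as follows.

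- If $U<4m$, Player 1 loses.
- If $U\ge4m$ and a demand has been missed, Player 1 wins.
- Otherwise Player 2 faces $U$ demands, and Player 1 wins exactly when one of them is missed.

Play within the budgets is absorbed by time $22m$. Step 2 of Section 4.2 carries over, with Player 1 gambling at most $m-1$ times and bidding all that remains. Hence (7) holds against the opponent who meets every demand it can.

A win requires $U\ge4m$, and hence at most $m$ gambles. This opponent misses no demand during them.

Call a (state, mode) pair at $o$ or a trial state *useful* if it lies on a positive-probability history with at most $m$ gambles, all demands met, and then a lock with $U\ge4m$. Every useful pair is reachable from the start through useful pairs.

No path from the start through useful pairs contains $m+1$ gambles. Otherwise, cut it after that gamble and append the rest of a history witnessing that its last pair is useful. The result has at most $2m+1$ gambles, so Player 2 pays at most $4m+2\le n+4m$ times. Player 1 pays more than $5m$ times, which contradicts weak admissibility.

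The useful pairs therefore support no cycle. Send the chain to an extra absorbing node when it reaches a pair that is not useful, and define $T(w)$ using paths through useful pairs. The same splicing gives $T+U\le5m$. On a win,
$$n+4m+1\le X_\tau+U\le D_T+5m,$$
so $D_T>\beta\nu$. Inequality (8) and Step 4 now apply unchanged. ∎

## 7 Related Work

State augmentation for almost-sure constraints was developed by Sootla et al. (2022). Mguni (2024) applied it to games with two intervention budgets. To our knowledge, the resulting $(m+1)(n+1)$ modes were the best previous bound for these games that is uniform in the discount factor, and no lower bound was known.

Memory requirements have been studied for finite-horizon games (Chatterjee and Ibsen-Jensen, 2012) and for long-run average payoffs. The work closest to Theorem 1 is that of Hansen, Ibsen-Jensen and Neyman (2025). They use a randomly updated counter to select optimal strategies of auxiliary games. This reduces the memory needed in the first $t$ stages of an unconstrained average-payoff game from $O(t)$ to $O(\log t)$ modes. Algorithm 1 shares that design, and its thinned counter goes back to Morris (1978). The new ingredients are the comparison of thinned games and the rule that retains precision only where the value is steep.

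Theorem 2 is related to the coin problem for read-once branching programs. Braverman, Garg and Woodruff (2020) proved that polynomial width is needed to compute the majority of random bits. Braverman, Garg and Zamir (2021) located the transition to polynomial width at bias $n^{-1/3}$ by following success probabilities through the program. Lemma 4 is a statement of the same kind, with the same exponent, and we claim no new result on the coin problem. We prove it because we need unlayered programs, general martingales and rare increments. The exchange step in its proof resembles Hartigan's (1975) optimality test for clustering.

The last part of the proof of Theorem 3 adapts the corner argument of Wang (2024) for deterministic approximate counting, which builds on the interval labels of Ajtai et al. (2022).

## 8 Conclusion

At any fixed accuracy below $1/2$ and for large budgets, the worst-case memory of an admissible strategy has order $m\sqrt n$. The opponent's counter in the augmented state can thus be replaced by one with about half as many bits, and in general no fewer. For pure strategies with equal budgets and small $\varepsilon$, order $n^2$ modes remain necessary. The sharp dependence on $\varepsilon$ is left open.

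## References

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021; ECCC TR21-083.

K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

K. A. Hansen, R. Ibsen-Jensen and A. Neyman. Stochastic games with limited public memory. arXiv:2505.02623, 2025.

J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

D. Mguni. Stochastic games with minimally bounded action costs. arXiv:2407.18010, 2024.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.

Yu. V. Prokhorov. Convergence of random processes and limit theorems in probability theory. *Theory of Probability and Its Applications* 1, 1956.

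L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1953.

A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*, 2022.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## Appendix

### Proof of Lemma 1

Let $V_j^k\in[0,1]$ be the value iterates of $\mathcal G_j$, started from $V_j^0=0$. We prove both claims for these iterates by induction on $k$, and then let $k\to\infty$. Note that $V_j^k(s,y,0)$ does not depend on $j$.

For monotonicity, compare the one-step matrices at counters $i+1$ and $i$. If $i\ge1$, they have the same rows and columns, and the first is entrywise no larger by the induction hypothesis. If $i=0$, the same holds for the null column, and the first matrix only offers the minimiser additional columns.

For the inequality, the case $l=0$ follows from monotonicity. If $i=0<l$, then $e(i,l)=1$ and there is nothing to prove.

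If $i,l\ge1$, the two games offer the same actions. Couple their state transitions. When Player 2 intervenes, let the next counters $(i',l')$ be $(i,l)$, $(i-1,l)$ or $(i-1,l-1)$, with probabilities $1-2^{-j}$, $2^{-j-1}$ and $2^{-j-1}$. The marginals are those of $\mathcal G_j$ and $\mathcal G_{j+1}$. Since
$$e(i,l)=\tfrac12e(i-1,l)+\tfrac12e(i-1,l-1),$$
we have $\mathbb E\,e(i',l')=e(i,l)$ for every action pair.

By the induction hypothesis, each entry of the matrix for $\mathcal G_{j+1}$ is at least the corresponding entry for $\mathcal G_j$ minus $\gamma e(i,l)$. The same then holds for the values of the two matrices. ∎

### Proof of Lemma 4

Let $\lambda=\mathbb E[Z_\zeta\mathbf 1_{u_\zeta\in H}]$. We may assume that $\lambda>0$ and that every node is reachable.

**Atoms.** For a non-absorbing node $u$, let $p_u$ be the probability of visiting it, and let $x_u$ be the conditional mean of $Z$ at the visit. For an edge $e$ out of $u$, let $p_e$ be the probability of traversing it, and let $x_u+h_e$ be the conditional mean of $Z$ just afterwards.

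By the Markov property, the edge chosen at $u$ is independent of the value of $Z$ on arrival. So $h_e$ is the conditional mean of the increment of $Z$ along $e$. Summing over the edges out of $u$,
$$|h_e|\le1,\qquad\sum_ep_eh_e=0,\qquad\sum_ep_e|h_e|\le\eta p_u. \tag{10}$$

We maintain a list of atoms $(p,x)$, initially the single atom $(1,0)$. Process the non-absorbing nodes in topological order. At $u$, first *merge* the atoms of its incoming edges into $(p_u,x_u)$, by adding masses and taking the weighted mean of positions. For the initial node, this atom is $(1,0)$. Then *split* it into the atoms $(p_e,x_u+h_e)$. The final list consists of the edges into absorbing nodes.

**The potential.** For a sublist $I$ with total mass $p(I)$, consider the objective in braces below, and define
$$\Phi(\theta)=\max_I\Big\{\sum_{(p,x)\in I}p\,(x-\theta)+\frac\lambda2\,p(I)^2\Big\}.$$
The empty sublist is allowed.

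On $[\lambda/2,\lambda]$, initially $\Phi=0$. At the end, choosing the edges into $H$ gives $\Phi(\theta)\ge\lambda-\theta$. Hence $\int_{\lambda/2}^{\lambda}\Phi$ rises by at least $\lambda^2/8$ in total.

Merging only restricts the choice of $I$, so it cannot increase $\Phi$. We show that each split increases the integral by at most $4\eta/\lambda$.

**One split.** Let $I_\theta$ be a maximiser after the split of $u$. Adding the optimality inequalities at two values of $\theta$ shows that $p(I_\theta)$ is nonincreasing. So $g(\theta)=\theta-\lambda p(I_\theta)$ satisfies
$$g(\theta')-g(\theta)\ge\theta'-\theta\qquad(\theta'>\theta). \tag{11}$$

If $I_\theta$ contains all or none of the new atoms, its objective was attainable before the split, and $\Phi(\theta)$ has not increased.

Otherwise, let the included new atoms have mass $\alpha>0$ and mean $x_u+h$. Let the excluded ones have mass $\alpha'>0$ and mean $x_u+h'$. Then $\alpha+\alpha'=p_u$ and $\alpha h=-\alpha'h'$. Write $g=g(\theta)$.

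Removing the included new atoms, or adding the excluded ones, lowers the objective by
$$G=\alpha(x_u+h-g)-\tfrac\lambda2\alpha^2\qquad\text{or}\qquad G'=\alpha'(g-x_u-h')-\tfrac\lambda2\alpha'^2,$$
respectively. Both modified sublists correspond to choices available before the split. So the increase of $\Phi(\theta)$ is at most $\min(G,G')$.

Optimality of $I_\theta$ gives $G,G'\ge0$, that is,
$$h'+\lambda\alpha'/2\ \le\ g-x_u\ \le\ h-\lambda\alpha/2 .$$
Since $|h|,|h'|\le1$, it follows that $|g-x_u|\le1$ and $p_u\le4/\lambda$.

If $g\ge x_u$, then $G\le\alpha h$. If $g<x_u$, then $G'\le-\alpha'h'=\alpha h$. By (10), the increase of $\Phi(\theta)$ is therefore at most
$$\alpha h\le\eta p_u/2\le2\eta/\lambda .$$

By (11), the values of $\theta$ with $|g(\theta)-x_u|\le1$ lie in an interval of length at most $2$. So the split adds at most $4\eta/\lambda$ to the integral.

There are at most $M$ splits. Hence $\lambda^2/8\le4\eta M/\lambda$, which gives $\lambda^3\le32\eta M$. ∎
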